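# Global Convergence Guarantee in Deep Neural Networks of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi and Sun (2021) turn any first-order method into a two-phase method with a global convergence guarantee. Their guarantee needs a last hidden layer with at least $n-1$ neurons, where $n$ is the number of samples. We give a two-phase method that needs only $2\sqrt{nm_y}+O(1)$ hidden neurons and $nm_y+O(\sqrt n)$ parameters, where $m_y$ is the output dimension. Among fully-connected networks that can fit all labels, the neuron count is optimal up to an additive constant, and the parameter count has the optimal leading constant. The guarantee holds with probability one for every dataset with distinct inputs and every outcome of the first phase. It covers gradient descent and SGD for all smooth convex losses, including cross-entropy, and the rate is linear for the squared loss. For tanh networks of the same size, a variant reaches squared loss $\epsilon$ in $O(n^2\log(1/\epsilon))$ gradient steps, whatever the geometry of the inputs.

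## 1 Introduction

A convergence guarantee for deep learning is most useful when it applies to networks of realistic size and lets them learn features. Kawaguchi and Sun (2021) obtained the second property with a simple recipe: run any base algorithm, perturb the hidden layers, and then train the output layer. Their main theorem gives the rates $O(1/t)$ for gradient descent and $\tilde O(1/\sqrt t)$ for SGD under an *expressivity condition*. This condition says that the last hidden features, together with a constant, can have rank $n$.

The recipe does not give realistic size. The condition forces the width $m_H$ of the last hidden layer to be at least $n-1$, and their CIFAR-10 experiment adds a layer of 55,000 neurons. Counting parameters suggests that widths of order $\sqrt{nm_y}$ could be enough. Later convergence results come near this order, but they either assume a rank condition, or assume random data and lose logarithmic factors.

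This paper reaches the counting bound for arbitrary distinct inputs. For CIFAR-10, last hidden layers of widths 708 and 712 suffice. The contributions are as follows.

- We add to the recipe a rewiring step that looks at neither the inputs nor the labels.
- We prove global convergence when $m_H\ge m_y\lceil n/m_{H-1}\rceil+2$ and $m_{H-1}(m_{H-1}-1)\ge n$. The earlier layers need only be able to tell the samples apart (Theorem 1).
- We keep both rates of Kawaguchi and Sun, drop the requirement that a minimizer exists, and obtain linear rates for the squared loss.
- We show that the resulting network size is optimal (Theorem 2).
- For tanh, we give an input-dependent rewiring whose linear rate is the same for all datasets of size $n$ (Theorem 3).

## 2 Related work

**Over-parameterization.** The first guarantees for deep networks required widths polynomial in $n$ (e.g., Du et al. 2019). Nguyen and Mondelli (2020) require one layer of width $n$. The recent analysis of Langevin dynamics by Tsipory et al. (2026) also requires widths larger than $n$.

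**Convergence with sublinear widths.** For one hidden layer and random data, Daniely (2020) and Montanari and Zhong (2022) work within logarithmic factors of the parameter count. For deep networks, the strongest result we know is that of Bombari, Amani and Mondelli (2022). They prove that gradient descent converges when $n\log^8n=o(m_{H-1}m_H)$. They assume a scalar output, the squared loss, i.i.d. inputs with Lipschitz concentration, loosely pyramidal widths, and a random initialization. The method closest to ours is that of Kawaguchi, Zhang and Deng (2022), which modifies the model and trains hidden weights in its second phase. Its guarantee assumes a rank condition, which they check numerically on benchmarks.

**Memorization.** Another line of work shows that interpolating weights exist. With two hidden layers and distinct inputs, Yun, Sra and Jadbabaie (2019) need about $nm_y$ weights for hard-tanh and $4nm_y$ for ReLU; see also Huang (2003). For smooth activations and generic inputs, the known bounds lose a factor of two (Zhang et al. 2021; Madden and Thrampoulidis 2024). For deep smooth networks, Madden (2024) shows that about $\sqrt{2nm_y}$ neurons are necessary and about $2\sqrt{2nm_y}$ are sufficient.

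**Relation to this paper.** Compared with Bombari et al., we remove the logarithmic factors and the assumptions on the data distribution, the pyramidal shape and the initialization. We also allow vector outputs, general losses and SGD. We do not improve their bound on the conditioning for random data. Compared with Kawaguchi, Zhang and Deng, we prove the rank property that we use. Theorem 2 also closes Madden's gap for softplus.

Several ingredients are borrowed:

- The two-phase scheme and the use of analyticity come from Kawaguchi and Sun.
- Linearizing a model through large output weights that cancel comes from Chizat, Oyallon and Bach (2019).
- The optimization estimates adapt the inexact-gradient analysis of Schmidt, Le Roux and Bach (2011) and the path-length argument of Oymak and Soltanolkotabi (2019).
- Complex singularities of activations were used by Fefferman (1994) and by Grohs and Trödler (2026) to study networks as functions of the input.
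- The sorted cells and alternating signs in Theorem 3 are modelled on Huang and on Yun et al.

The main new ingredients are a cancellation that does not double a layer, and a rank lemma for the resulting network that holds on every dataset with distinct inputs.

## 3 Model

We use the notation of Kawaguchi and Sun. The samples are $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathbb R^{m_x}$. The network has $H\ge2$ hidden layers of widths $m_1,\dots,m_H$ and an affine output layer of width $m_y$. Its parameter vector is $w\in\mathbb R^d$, and $w_{(1:l)}$ collects the parameters of layers $1,\dots,l$. The matrix of outputs on the samples is $f_X(w)\in\mathbb R^{n\times m_y}$.

Let $\ell_i=\ell(\cdot,y_i)$. For $Z\in\mathbb R^{n\times m_y}$ with rows $Z_i$, put
$$\Lambda(Z)=\frac1n\sum_{i=1}^n\ell_i(Z_i),\qquad \mathcal L(w)=\Lambda(f_X(w)),\qquad \mathcal L^*=\frac1n\sum_{i=1}^n\inf\ell_i .$$
No model of any size has loss below $\mathcal L^*$.

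The first $H-2$ layers are arbitrary. Their output on sample $i$ is $v_i=v_i(w_{(1:H-2)})$, with $v_i=x_i$ if $H=2$. It may depend on the other samples, as it does under batch normalization.

The last two hidden layers are fully connected. Except in Theorem 3, their activation is the softplus $\sigma(z)=\ln(1+e^{\varsigma z})/\varsigma$, with any $\varsigma>0$. It satisfies
$$\sigma(z)-\sigma(-z)=z.\tag{1}$$
Write $p=m_{H-1}$, and let $(a_l,b_l)$ be the weights and bias of neuron $l$ of layer $H-1$. Layer $H$ then receives
$$u_i=\big(\sigma(v_i\cdot a_1+b_1),\dots,\sigma(v_i\cdot a_p+b_p),\,1\big)\in\mathbb R^{p+1}.$$

## 4 Algorithm

Let $k=\lceil n/p\rceil$. We require
$$p(p-1)\ge n,\qquad m_H\ge m_yk+2.\tag{2}$$
The first inequality is equivalent to $k\le p-1$. Below, $e_l$ denotes a standard basis vector.

> **Algorithm 1.** Two-phase modification with rewiring
>
> 1. **First phase.** Run any base algorithm for $\tau$ steps.
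> 2. **Perturbation.** Add to $w_{(1:H-1)}$ a vector $\delta$ of independent Gaussians with arbitrary positive variances.
> 3. **Rewiring of layer $H-1$.** Set $a_j\leftarrow a_1$ for $2\le j\le k$, and $(a_p,b_p)\leftarrow(-a_1,-b_1)$. For $j\le k$, let $c_j=e_1-e_p+(b_j-b_1)e_{p+1}$.
> 4. **Rewiring of layer $H$.** Choose $m_yk+2$ neurons. For a scale $\alpha>0$ and vectors $\theta_{jr}\in\mathbb R^{p+1}$, define $w(\alpha,\theta)$ as follows.
>    - For $j\le k$ and $r\le m_y$, neuron $(j,r)$ has incoming weights $c_j+\theta_{jr}/\alpha$ and outgoing weights $\alpha e_r$.
>    - The last two chosen neurons have incoming weights $\pm(e_1+\dots+e_k)$ and outgoing weights $\mp\alpha\mathbf 1_{m_y}$.
>    - All other parameters keep their values.
> 5. **Second phase.** Start from $\theta^0=0$. For $t\ge0$, set $w^{\tau+t}=w(\alpha_t,\theta^t)$ and $\theta^{t+1}=\theta^t-\eta_tg^t$.

Here $g^t$ is the gradient, or a stochastic gradient, of $\Phi_{\alpha_t}$ at $\theta^t$, where $\Phi_\alpha(\theta)=\mathcal L(w(\alpha,\theta))$. If $\alpha_t=\alpha$ is constant, the second phase is ordinary gradient descent or SGD on the incoming weights of $m_yk$ neurons, with learning rate $\eta_t/\alpha^2$.

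Put $\zeta_{ij}=u_i\cdot c_j$. By (1), $\zeta_{ij}=v_i\cdot a_1+b_j$, so $u_{ij}=\sigma(\zeta_{ij})$ for $j\le k$. By (1) again, the last two chosen neurons add $-\alpha\sum_{j\le k}\sigma(\zeta_{ij})$ to each output. Therefore
$$f_X(w(\alpha,\theta))_{ir}=f^0_{ir}+\alpha\sum_{j=1}^k\Big[\sigma\Big(\zeta_{ij}+\frac{u_i\cdot\theta_{jr}}{\alpha}\Big)-\sigma(\zeta_{ij})\Big],\tag{3}$$
where $f^0$ is the contribution of the output bias and the unchosen neurons of layer $H$.

The same identity holds at test inputs. So if the overwritten neurons are held in reserve during the first phase, with zero outgoing weights, the rewiring does not change the function computed by the network. The theorems do not need such a reserve.

## 5 Theoretical analysis

This section states the guarantees. The proofs are in the Appendix.

### 5.1 Separation condition

**Assumption 1 (Separation).** For every $i\ne i'$, there is a value of $w_{(1:H-2)}$ at which $v_i\ne v_{i'}$.

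A single forward pass with distinct $v_i$ certifies this condition. If it fails for a pair of samples, their last hidden features and their predictions coincide for all $w$. It is therefore implied by the expressivity condition, and it is necessary for fitting arbitrary labels.

### 5.2 Real analyticity

We require each $v_i$ to be real analytic in $w_{(1:H-2)}$. This allows convolutions, average pooling, skip connections, analytic activations and batch normalization (Kawaguchi and Sun 2021, Proposition 1). We use the following fact (Mityagin 2015): *a real analytic function on $\mathbb R^m$ that is not identically zero has a zero set of Lebesgue measure zero.*

### 5.3 Global convergence

**Assumption 2 (Loss).** Each $\ell_i$ is nonnegative, convex and differentiable, and $\nabla\ell_i$ is $L_\ell$-Lipschitz, with $L_\ell>0$.

View $\theta$ as a $k(p+1)\times m_y$ matrix with the Frobenius norm. Let $M\in\mathbb R^{n\times k(p+1)}$ have $i$-th row $(\sigma'(\zeta_{i1})u_i,\dots,\sigma'(\zeta_{ik})u_i)$. The linearization of (3) at $\theta=0$ is $f^0+M\theta$. Define
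$$\lambda=\frac{\lambda_{\min}(MM^\top)}n,\qquad B^2=k\max_i\|u_i\|^2,\qquad \beta=\|\sigma''\|_\infty\max_i\|u_i\|^2,$$
$$L=L_\ell B^2,\qquad \Delta=\Lambda(f^0)-\mathcal L^*,\qquad R_Z=\|M^+(Z-f^0)\|,$$
where $M^+$ is the pseudoinverse. For general losses, we choose the scale at time $t$ so that
$$\alpha_t\ge\frac{4\beta}{B}(t+1)^2N(\theta^t)^3,\qquad\text{where } N(\theta)=1+\sqrt{2\Delta/L}+\|\theta\|.\tag{4}$$
A constant scale will suffice when, for some $\mu\in(0,L_\ell]$,
$$\|\nabla\ell_i(q)\|^2\ge2\mu\,(\ell_i(q)-\inf\ell_i)\quad\text{for all } i \text{ and } q.\tag{5}$$
The squared loss satisfies (5) with $\mu=L_\ell=2$. Under (5), put
$$\alpha_*=\frac{16\beta\sqrt{2L\Delta}}{\mu\lambda^{3/2}}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, the $v_i$ are real analytic, and the widths satisfy (2). For every outcome of the first phase, with probability one over $\delta$, we have $\lambda>0$ and the following statements hold.*

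**(i) Gradient descent.** *Let $g^t=\nabla\Phi_{\alpha_t}(\theta^t)$ and $\eta_t=1/L$, and let (4) hold. Then for all $Z\in\mathbb R^{n\times m_y}$ and $t\ge1$,*
$$\mathcal L(w^{\tau+t})-\Lambda(Z)\le\frac{L(R_Z+3)^2}{2t}.$$

**(ii) SGD.** *Let $g^t$ have conditional mean $\nabla\Phi_{\alpha_t}(\theta^t)$ given the past, with $\mathbb E\|g^t\|^2\le G^2$. Let $\eta_t\in(0,1/L]$ be deterministic, and let (4) hold. Then for all $Z$ and $t\ge0$,*
$$\mathbb E\Big[\min_{0\le s\le t}\mathcal L(w^{\tau+s})\Big]-\Lambda(Z)\le\frac{(R_Z+3)^2+G^2\sum_{s=0}^t\eta_s^2}{2\sum_{s=0}^t\eta_s}.$$

**(iii) Gradient descent at constant scale.** *Assume (5). Let $\alpha_t=\alpha\ge\alpha_*$, $g^t=\nabla\Phi_\alpha(\theta^t)$ and $\eta_t=1/(2L)$. Then $w^{\tau+t}$ converges to a global minimum of $\mathcal L$, and*
$$\mathcal L(w^{\tau+t})-\mathcal L^*\le\Big(1-\frac{\mu\lambda}{8L}\Big)^t\Delta,\qquad \|\theta^t\|\le\frac{8\sqrt{2L\Delta}}{\mu\lambda}.$$

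**(iv) SGD at constant scale.** *Assume (5). Let $\alpha_t=\alpha\ge\alpha_*$ and $\eta_t=\eta\in(0,\mu\lambda/(8L^2)]$. Let $g^t$ be the average gradient over a fresh uniformly sampled mini-batch. Then there is an event $\mathcal E$ of probability at least $1-\alpha_*/\alpha$ such that, for all $t$,*
$$\mathbb E\big[(\mathcal L(w^{\tau+t})-\mathcal L^*)\mathbf 1_{\mathcal E}\big]\le(1-\eta\mu\lambda/4)^t\Delta.$$

In (ii) and (iv), probabilities and expectations refer to the second phase only.

If $\mathcal L$ has a global minimum $w^*$, take $Z=f_X(w^*)$. Part (i) then gives the rate $O(1/t)$, and part (ii) with $\eta_t=1/(L\sqrt{t+1})$ gives $\tilde O(1/\sqrt t)$. These are the rates in Theorem 1 of Kawaguchi and Sun, now without a wide layer.

For cross-entropy with one-hot labels, no minimizer exists and their bound does not apply. Taking $Z_{ir}=y_{ir}\ln t$ gives $\Lambda(Z)\le m_y/t$ and $R_Z=O(\log t)$. Part (i) then yields $\mathcal L(w^{\tau+t})=O(\log^2t/t)$.

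### 5.4 Example

For fully-connected networks, distinct inputs are enough and the size cannot be reduced. In the next theorem, the constants in $O(\cdot)$ depend only on $m_x$, $m_y$, $H$ and $m_1,\dots,m_{H-2}$.

**Theorem 2.** *Let $x_1,\dots,x_n$ be distinct.*

**(a)** *A fully-connected softplus network satisfies Assumption 1 for all $m_1,\dots,m_{H-2}\ge1$. With $p=\lceil\sqrt{nm_y}\rceil+1$ and $m_H=m_y\lceil n/p\rceil+2$, it satisfies (2), and $f_X$ is onto $\mathbb R^{n\times m_y}$. This network has $2\sqrt{nm_y}+O(1)$ hidden neurons and $nm_y+O(\sqrt n)$ parameters.*

**(b)** *Consider a fully-connected network of any depth, with $C^1$ activations, for which $f_X$ is onto. It has at least $nm_y$ parameters and at least $2\sqrt{nm_y}-2(m_x+m_y+1)$ hidden neurons.*

The corresponding example of Kawaguchi and Sun uses at least $n$ neurons and about $(m_x+m_y)n$ parameters when $m_x\le n$. It also assumes $\|x_i\|^2>x_i^\top x_j$ for all $i\neq j$.

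### 5.5 A rate that does not depend on the inputs

Theorem 1 shows that $\lambda>0$ but gives no lower bound on it, just as Kawaguchi and Sun give no upper bound on their constant $R$. If the rewiring may look at the inputs, we obtain a uniform bound for tanh at the same network size.

**Theorem 3.** *Let the last two hidden layers use $\sigma=\tanh$. Suppose that Assumptions 1 and 2 hold and the $v_i$ are real analytic. Let $1\le p\le\min(m_{H-1},n)$, $k=\lceil n/p\rceil$ and $m_H\ge m_yk$. With probability one over $\delta$, there is a rewiring of $p$ neurons of layer $H-1$, of $m_yk$ neurons of layer $H$ and of the output bias, with the following properties.*

- *It depends on $v_1,\dots,v_n$ but not on the labels.*
- *The outputs have the form (3), with $u_i$ formed from the $p$ rewired neurons.*
- *Statements (i)–(iv) hold with $\lambda$ replaced by $1/(2n)$ and $B^2$ by $4n$.*

*In particular, for the squared loss, gradient descent at constant scale satisfies*
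$$\mathcal L(w^{\tau+t})\le\Big(1-\frac1{64n^2}\Big)^t\mathcal L(w^\tau).$$

### 5.6 Training all layers in the second phase

To move all layers in the second phase, Kawaguchi and Sun (2021, Theorem 3) assume that the neural tangent kernel keeps its rank. Under (5), this can be proved.

**Corollary 1.** *In the setting of Theorem 1 or 3, assume (5). There are $\alpha,\eta,\epsilon_0>0$ such that the following holds for every $\epsilon\in(0,\epsilon_0]$. Run gradient descent on $\mathcal L$ from $w(\alpha,0)$, with learning rate $\eta/\alpha^2$ on the weights parameterized by $\theta$ and learning rate $\epsilon$ on all other parameters. Then the neural tangent kernel has full rank at every iterate, and the loss converges linearly to $\mathcal L^*$.*

## 6 Proof idea and key challenges

When $m_H<n-1$, the output layer alone reaches only a proper subspace of the possible predictions. The second phase must therefore train hidden weights, and its objective is not convex. Large output weights make the objective nearly convex, provided that their contribution to the initial output cancels.

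### 6.1 Cancellation without doubling

The usual way to cancel this contribution is to duplicate each neuron with the opposite sign. The copy has as many weights as the original and adds nothing to the rank of the Jacobian. This is the source of the factor of two in earlier work on smooth networks.

We place the copy one layer earlier. By (1), neuron $(j,r)$ of layer $H$ reproduces neuron $j$ of layer $H-1$, and two further neurons subtract all the copies at once. The copies also continue to serve as input features for layer $H$.

### 6.2 Full rank on every dataset

The rewiring ties the two factors in the entries $\sigma'(\zeta_{ij})u_{il}$ of $M$ to each other. The inputs are fixed, so we cannot appeal to generic data either.

We separate the two factors by complex continuation in the variables $e^{\varsigma b_l}$. In these variables $\sigma'$ is rational, while $\sigma$ is a logarithm with a different branch point for each sample. A loop around one branch point changes one entry $u_{il}$ and no other factor that we use. So if the Gram determinant vanished for all biases, it would vanish for every feature matrix. For one-hot features, however, full rank follows from the invertibility of Cauchy matrices.

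## 7 Conclusion

For fully-connected softplus and tanh networks, a two-phase convergence guarantee needs no more neurons than interpolation does, up to an additive constant. Any analytic network that separates the samples can serve as the earlier layers.

The results have limits. The last two hidden layers must be fully connected and are partly overwritten. The second phase is lazy, so features are learned only in the first phase. The rewired weights can be very large, and the analysis assumes exact arithmetic. We report no experiments and make no claim about test error. We do not know whether a data-independent rewiring can match the rate of Theorem 3.

# Appendix

## A Proof of Theorem 1

We first prove that $\lambda>0$. The rest of the proof uses only this fact, the form (3), Assumption 2, $|\sigma'|\le1$ and the boundedness of $\sigma''$. It remains valid if $B$ and $\beta$ are replaced by upper bounds and $\lambda$ by a positive lower bound.

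**Lemma 1.** *With probability one over $\delta$, for every neuron $l$ of layer $H-1$, the numbers $v_1\cdot a_l,\dots,v_n\cdot a_l$ are distinct. This holds both before and after step 3 of Algorithm 1.*

*Proof.* For $i\ne i'$, the map $(w_{(1:H-2)},a_l)\mapsto(v_i-v_{i'})\cdot a_l$ is real analytic. By Assumption 1 it is not identically zero, so its zero set is null. The perturbed parameters have a density, so they almost surely avoid these finitely many null sets. Step 3 only replaces some of the $a_l$ by $\pm a_1$. ∎

**Lemma 2.** *With probability one over $\delta$, the matrix $M$ has rank $n$.*

*Proof.* Condition on all coordinates of $\delta$ except those added to $b_1,\dots,b_{p-1}$, and assume the conclusion of Lemma 1. These $p-1$ biases still have a density.

*Step 1: a polynomial identity.* For $1\le l\le p-1$, put $\xi_l=e^{\varsigma b_l}$ and $\gamma_{il}=e^{\varsigma v_i\cdot a_l}$, using the rewired $a_l$. For each $l$, the numbers $\gamma_{1l},\dots,\gamma_{nl}$ are positive and distinct. Since $k\le p-1$,
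$$u_{il}=Y_{il}(\xi):=\frac{\ln(1+\gamma_{il}\xi_l)}{\varsigma},\qquad \sigma'(\zeta_{ij})=\Gamma_{ij}(\xi):=\frac{\xi_j}{\xi_j+1/\gamma_{i1}}.$$

For an arbitrary $Y\in\mathbb C^{n\times(p-1)}$, set $Y_{i0}=1$. Let $\tilde M(\xi,Y)$ be the $n\times kp$ matrix with entries $\Gamma_{ij}(\xi)Y_{il}$, whose columns are indexed by $1\le j\le k$ and $0\le l\le p-1$. Define
$$P(\xi,Y)=\det\big(\tilde M(\xi,Y)\tilde M(\xi,Y)^\top\big).$$
This is a polynomial in $Y$. Its coefficients are rational in $\xi$ and holomorphic on
$$\Omega=\prod_{l=1}^{p-1}\Big(\mathbb C\setminus\{-1/\gamma_{1l},\dots,-1/\gamma_{nl}\}\Big).$$

The matrix $\tilde M(\xi,Y(\xi))$ consists of columns of $M$, and $P(\xi,Y(\xi))$ is real analytic in the biases. So it suffices to show that this function is not identically zero. Suppose, for a contradiction, that $P(\xi,Y(\xi))=0$ for all $\xi\in(0,\infty)^{p-1}$.

*Step 2: continuation.* Fix a point $\xi^\circ$ with distinct positive coordinates. The holomorphic germ of $P(\xi,Y(\xi))$ at $\xi^\circ$ vanishes on a real neighbourhood, so it is the zero germ.

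Let $\nu\in\mathbb Z^{n\times(p-1)}$. The punctures in each factor of $\Omega$ are distinct. Hence there is a loop in $\Omega$, based at $\xi^\circ$, whose $l$-th coordinate winds $\nu_{il}$ times around $-1/\gamma_{il}$ for all $i$ and $l$. Continuation along this loop leaves the rational coefficients unchanged and adds $2\pi\sqrt{-1}\,\nu_{il}/\varsigma$ to $Y_{il}$. The zero germ continues to the zero germ, so
$$P\Big(\xi^\circ,\;Y(\xi^\circ)+\frac{2\pi\sqrt{-1}}{\varsigma}\,\nu\Big)=0\qquad\text{for all }\nu\in\mathbb Z^{n\times(p-1)}.$$
A polynomial that vanishes on a product of infinite sets is zero. Thus $P(\xi^\circ,Y)=0$ for every $Y$.

*Step 3: one-hot features.* Since $n\le kp$, we can partition $\{1,\dots,n\}$ into possibly empty sets $S_0,\dots,S_{p-1}$ of size at most $k$. Take $Y_{il}=\mathbf 1[i\in S_l]$ for $l\ge1$, and suppose that $\omega\in\mathbb R^n$ satisfies $\omega^\top\tilde M(\xi^\circ,Y)=0$.

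The columns with $l\ge1$ give
$$\sum_{i\in S_l}\omega_i\Gamma_{ij}(\xi^\circ)=0\qquad(1\le j\le k).$$
Subtracting these equations from those for the columns with $l=0$ gives the same equations for $S_0$.

Up to positive column factors, $\Gamma(\xi^\circ)$ is the Cauchy matrix with entries $1/(\xi_j^\circ+1/\gamma_{i1})$. Its row nodes are distinct, and so are its column nodes. All its square submatrices are therefore invertible, so any set of at most $k$ rows is independent. Hence $\omega=0$.

The real matrix $\tilde M(\xi^\circ,Y)$ thus has rank $n$, and $P(\xi^\circ,Y)>0$. This contradicts Step 2. ∎

Fix $\alpha>0$. Let $F_i(\theta)\in\mathbb R^{m_y}$ be row $i$ of (3), and let $J_i(\theta)$ be its Jacobian. Row $r$ of $J_i(\theta)$ consists of the blocks $\sigma'(\zeta_{ij}+u_i\cdot\theta_{jr}/\alpha)\,u_i$, and different rows have disjoint supports. In operator norm, it follows that
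$$\|J_i(\theta)\|\le B,\qquad\|J_i(\theta)-J_i(\theta')\|\le\frac\beta\alpha\|\theta-\theta'\|.\tag{6}$$

Smoothness of $\ell_i$ gives the standard inequality
$$\|\nabla\ell_i(q)\|^2\le2L_\ell\,(\ell_i(q)-\inf\ell_i).\tag{7}$$
If $\|q_i-f_i^0\|\le B\|\theta\|$ for all $i$, then (7) at $f_i^0$ and the Lipschitz property give
$$\frac1n\sum_i\|\nabla\ell_i(q_i)\|\le\sqrt{2L_\ell\Delta}+L_\ell B\|\theta\|\le\frac LB\,N(\theta).\tag{8}$$

Let $\Phi(\theta)=\Lambda(f^0+M\theta)$. This function is convex, and its gradient is $L$-Lipschitz.

**Lemma 3.** *For all $\alpha>0$ and all $\theta$, with $N=N(\theta)$,*
$$\|\nabla\Phi_\alpha(\theta)\|\le LN,\qquad|\Phi_\alpha(\theta)-\Phi(\theta)|\le\frac{\beta LN^3}{2B\alpha},\qquad\|\nabla\Phi_\alpha(\theta)-\nabla\Phi(\theta)\|\le\frac{2\beta LN^2}{B\alpha}.$$

*Proof.* Write $F_i=F_i(\theta)$ and $\bar F_i=f_i^0+J_i(0)\theta$. By (6), the segment from $F_i$ to $\bar F_i$ lies within distance $B\|\theta\|$ of $f_i^0$, and its length is at most $\beta\|\theta\|^2/(2\alpha)$. The first bound follows from (6) and (8). The second follows from (8) and the mean value theorem.

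For the third, the difference of the gradients equals
$$\frac1n\sum_i\Big[(J_i(\theta)-J_i(0))^\top\nabla\ell_i(F_i)+J_i(0)^\top\big(\nabla\ell_i(F_i)-\nabla\ell_i(\bar F_i)\big)\Big].$$
Its norm is at most
$$\frac{\beta\|\theta\|}{\alpha}\cdot\frac{LN}{B}+BL_\ell\,\frac{\beta\|\theta\|^2}{2\alpha}\le\frac{2\beta LN^2}{B\alpha}.\qquad∎$$

For parts (i) and (ii), fix $Z$, and put $\bar\theta=M^+(Z-f^0)$ and $R=R_Z=\|\bar\theta\|$. Since $M$ has rank $n$, we have $\Phi(\bar\theta)=\Lambda(Z)$. Write
$$R_t=\|\theta^t-\bar\theta\|,\quad N_t=N(\theta^t)\ge1,\quad E_t=\nabla\Phi_{\alpha_t}(\theta^t)-\nabla\Phi(\theta^t),\quad\varepsilon_t=\frac1{2(t+1)^2}.$$
Then $\sum_{t\ge0}\varepsilon_t<1$ and $t\varepsilon_t\le1/8$. Lemma 3 and (4) give
$$|\mathcal L(w^{\tau+t})-\Phi(\theta^t)|\le\frac{L\varepsilon_t}4,\qquad\|E_t\|\le\frac{L\varepsilon_t}{N_t}.\tag{9}$$

**Proof of Theorem 1 (i).** The update reads $\nabla\Phi(\theta^t)=L(\theta^t-\theta^{t+1})-E_t$. By smoothness of $\Phi$,
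$$\Phi(\theta^{t+1})\le\Phi(\theta^t)-\frac{\|\nabla\Phi(\theta^t)\|^2}{2L}+\frac{\|E_t\|^2}{2L}\le\Phi(\theta^t)+\frac{L\varepsilon_t^2}2.\tag{10}$$
By smoothness and convexity,
$$\begin{aligned}\Phi(\theta^{t+1})-\Phi(\bar\theta)&\le\langle\nabla\Phi(\theta^t),\theta^{t+1}-\bar\theta\rangle+\tfrac L2\|\theta^{t+1}-\theta^t\|^2\\&=\tfrac L2(R_t^2-R_{t+1}^2)-\langle E_t,\theta^{t+1}-\bar\theta\rangle.\end{aligned}$$

Lemma 3 gives $\|\theta^{t+1}-\theta^t\|\le N_t$, so $R_{t+1}\le2N_t+R$. By (9), the last inner product is at most $L\varepsilon_t(R+2)$ in absolute value. Summing over time yields
$$\sum_{s=1}^t\big(\Phi(\theta^s)-\Lambda(Z)\big)\le\tfrac L2R^2+L(R+2).$$

By (10),
$$t\,\Phi(\theta^t)\le\sum_{s=1}^t\Phi(\theta^s)+\frac L2\sum_{s\ge1}s\varepsilon_s^2\le\sum_{s=1}^t\Phi(\theta^s)+\frac L{16}.$$
By (9), $t\,|\mathcal L(w^{\tau+t})-\Phi(\theta^t)|\le L/32$. Altogether,
$$t\big(\mathcal L(w^{\tau+t})-\Lambda(Z)\big)\le\tfrac L2R^2+L(R+2)+\tfrac L8\le\tfrac L2(R+3)^2.\qquad∎$$

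**Proof of Theorem 1 (ii).** Convexity of $\Phi$, the bounds (9) and $R_t\le N_t+R$ give
$$\langle\nabla\Phi_{\alpha_t}(\theta^t),\theta^t-\bar\theta\rangle\ge\Phi(\theta^t)-\Lambda(Z)-\|E_t\|R_t\ge\mathcal L(w^{\tau+t})-\Lambda(Z)-L\varepsilon_t(R+2).$$
Expand $R_{t+1}^2$, take expectations, and use $\eta_tL\le1$:
$$\mathbb ER_{t+1}^2\le\mathbb ER_t^2-2\eta_t\,\mathbb E\big[\mathcal L(w^{\tau+t})-\Lambda(Z)\big]+2\varepsilon_t(R+2)+\eta_t^2G^2.$$
Summing over time yields
$$2\sum_{s=0}^t\eta_s\,\mathbb E\big[\mathcal L(w^{\tau+s})-\Lambda(Z)\big]\le R^2+2(R+2)+G^2\sum_{s=0}^t\eta_s^2.$$
The claim follows because a minimum is at most a weighted average, and $R^2+2R+4\le(R+3)^2$. ∎

**Proof of Theorem 1 (iii) and (iv).** Put
$$D=\Phi_\alpha-\mathcal L^*,\qquad\rho=\frac{\alpha\sqrt\lambda}{2\beta},\qquad\rho_*=\frac{8\sqrt{2L\Delta}}{\mu\lambda}.$$
Then $D(0)=\Delta$ and $\rho_*/\rho=\alpha_*/\alpha\le1$. Also $\lambda\le B^2$, because the diagonal entries of $MM^\top$ are at most $B^2$.

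*Step 1: two inequalities for $\|\theta\|\le\rho$.* Stack the $J_i$ into a matrix $J$ with $nm_y$ rows. Up to a permutation of rows and columns, $J(0)$ is block diagonal with $m_y$ copies of $M$. Its smallest singular value is therefore at least $\sqrt{n\lambda}$. By (6),
$$\|J(\theta)-J(0)\|\le\sqrt n\,\beta\rho/\alpha=\sqrt{n\lambda}/2.$$
So the smallest singular value of $J(\theta)$ is at least $\sqrt{n\lambda}/2$, and (5) gives
$$\|\nabla D(\theta)\|^2\ge\frac{\lambda}{4n}\sum_i\|\nabla\ell_i(F_i(\theta))\|^2\ge\frac{\mu\lambda}2D(\theta).\tag{11}$$

For any $\theta'$, the bounds (6) and (8) give
$$\|\nabla D(\theta')-\nabla D(\theta)\|\le\Big[L+\frac\beta\alpha\big(\sqrt{2L_\ell\Delta}+L_\ell B\rho\big)\Big]\|\theta'-\theta\|.$$
Since $\alpha\ge\alpha_*$, we have $\frac\beta\alpha\sqrt{2L_\ell\Delta}\le\mu\lambda^{3/2}/(16B)\le L/16$. Also $\frac\beta\alpha L_\ell B\rho=L_\ell B\sqrt\lambda/2\le L/2$. The bracket is thus at most $2L$. Integrating along the segment from $\theta$ to $\theta'$ gives
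$$D(\theta')\le D(\theta)+\langle\nabla D(\theta),\theta'-\theta\rangle+L\|\theta'-\theta\|^2.\tag{12}$$

*Step 2: contraction.* Let $T$ be the first time at which $\|\theta^t\|>\rho$, with $T=\infty$ if there is none. Let $\eta$ be the constant step size, put $\kappa=1-\eta\mu\lambda/4$, and let $\mathbb E_t$ denote expectation given the past. In both (iii) and (iv), the bounds (6) and (7) and Jensen's inequality give
$$\mathbb E_t\|g^t\|^2\le2LD(\theta^t).$$

Suppose that $t<T$. In case (iii), (11) and (12) give
$$D(\theta^{t+1})\le D(\theta^t)-\tfrac\eta2\|\nabla D(\theta^t)\|^2\le\kappa D(\theta^t).$$
In case (iv), they give
$$\mathbb E_tD(\theta^{t+1})\le\big(1-\eta\mu\lambda/2+2L^2\eta^2\big)D(\theta^t)\le\kappa D(\theta^t).$$
Since $D\ge0$, in both cases $\mathbb E[D(\theta^t)\mathbf 1_{T>t}]\le\kappa^t\Delta$.

*Step 3: path length.* By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{t<T}\|\theta^{t+1}-\theta^t\|\le\eta\sqrt{2L\Delta}\sum_{t\ge0}\kappa^{t/2}\le\frac{2\eta\sqrt{2L\Delta}}{1-\kappa}=\rho_*.$$
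If $T<\infty$, the sum inside the expectation exceeds $\rho$.

In case (iii), the sum is deterministic and $\rho_*\le\rho$, so $T=\infty$. The path has length at most $\rho_*$, so the iterates converge and satisfy $\|\theta^t\|\le\rho_*$. Moreover $D(\theta^t)\le\kappa^t\Delta$, so the limit has loss $\mathcal L^*$.

In case (iv), Markov's inequality gives $\Pr(T<\infty)\le\rho_*/\rho=\alpha_*/\alpha$. Take $\mathcal E=\{T=\infty\}$. ∎

## B Proof of Theorem 2

**(a)** If $H=2$, then $v_i=x_i$ and Assumption 1 holds. Otherwise, give the first neuron of layer 1 a weight vector $a$ for which the numbers $x_i\cdot a$ are distinct. In each of the layers $2,\dots,H-2$, let the first neuron read only the first neuron of the previous layer, with weight one. Softplus is injective, so the $v_i$ are distinct. They are also real analytic in the parameters.

The stated widths satisfy $p(p-1)\ge nm_y\ge n$, so (2) holds. Theorem 1 (iii), applied to the squared loss with arbitrary labels, shows that $f_X$ is onto.

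Since $n\le kp<n+p$, both $p$ and $m_H$ equal $\sqrt{nm_y}+O(1)$. Layer $H$ has $(p+1)(m_yk+2)=nm_y+O(\sqrt n)$ parameters. The other layers have $O(\sqrt n)$ parameters in total.

**(b)** If $d<nm_y$, the image of the $C^1$ map $f_X:\mathbb R^d\to\mathbb R^{n\times m_y}$ has measure zero. Hence $d\ge nm_y$.

Let $m=\sum_{l=1}^Hm_l$. Then
$$\sum_{l=1}^{H-1}m_lm_{l+1}\le\Big(\sum_{l\text{ odd}}m_l\Big)\Big(\sum_{l\text{ even}}m_l\Big)\le\frac{m^2}4.$$
Adding the input weights, the output weights and the biases gives
$$nm_y\le d\le\frac{m^2}4+(m_x+m_y+1)m+m_y\le\Big(\frac m2+m_x+m_y+1\Big)^2.$$
Taking square roots proves the bound on $m$. ∎

## C Proof of Theorem 3

The proof of Lemma 1 does not involve the activation of the last two hidden layers, so the $v_i$ are almost surely distinct. Choose $a$ such that the numbers $v_i\cdot a$ are distinct. Sort them, and append larger dummy values until there are $kp$ numbers. Call them $z_{l,h}$, with $l\le p$ and $h\le k$, increasing in lexicographic order. We call $l$ the cell of $z_{l,h}$, and we identify each sample with its pair $(l,h)$. For $2\le l\le p$, choose a threshold $t_l\in(z_{l-1,k},z_{l,1})$.

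*Step 1: layer $H-1$.* For a parameter $s>0$, rewire $p$ neurons so that a point with projection $z=v\cdot a$ has features
$$u=\big(\tanh z,\ \tanh(s(z-t_2)),\dots,\tanh(s(z-t_p)),\ 1\big).$$
Then $k\|u\|^2\le k(p+1)\le2kp\le4n$, since $kp<n+p\le2n$.

As $s\to\infty$, the features at $z_{l,h}$ tend to a vector $\bar u_{l,h}$. Its last $p$ coordinates depend only on $l$. Let them form row $l$ of a matrix $Q\in\mathbb R^{p\times p}$.

If $\psi=Q\,(\phi_2,\dots,\phi_p,\phi_1)^\top$, then $2\phi_l=\psi_l-\psi_{l-1}$ for $l\ge2$, and $2\phi_1=\psi_1+\psi_p$. Hence $\|\phi\|\le\|\psi\|$. So $Q$ is invertible and $QQ^\top\succeq I$.

*Step 2: layer $H$.* Since $Q$ is invertible, for each $j\le k$ there is $\bar c_j\in\mathbb R^{p+1}$ with
$$\bar u_{l,h}\cdot\bar c_j=\tanh z_{l,h}-\tanh z_{l,j}\qquad\text{for all } l \text{ and } h.$$
For $s'>0$, put $c_j=(-1)^js'\bar c_j$ and $\zeta_{ij}=u_i\cdot c_j$. Let $s'\to\infty$, and let $s\to\infty$ so fast that $s'\|u_i-\bar u_i\|\to0$ for all $i$. For $i=(l,h)$, with the convention $\operatorname{sign}0=0$,
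$$\tanh\zeta_{ij}\to(-1)^j\operatorname{sign}(h-j),\qquad\tanh'\zeta_{ij}\to\mathbf 1[h=j].$$

With the dummy rows included and the rows reordered, $M$ tends to a block diagonal matrix with $k$ blocks. Each block consists of $Q$ and one more column. Deleting rows does not decrease the smallest eigenvalue of the Gram matrix. Hence, on the true samples, $M$ tends to a matrix $\bar M$ with $\bar M\bar M^\top\succeq I$.

The sum $C=\sum_{j=1}^k(-1)^j\operatorname{sign}(h-j)$ does not depend on $h\in\{1,\dots,k\}$, because passing from $h$ to $h+1$ changes it by $(-1)^h+(-1)^{h+1}=0$. Therefore $\sum_j\tanh\zeta_{ij}\to C$ for every $i$.

*Step 3: exact cancellation.* Consider the auxiliary scalar model
$$\theta\mapsto\sum_{j=1}^k\tanh(\zeta_{ij}+u_i\cdot\theta_j),$$
with the loss $(q-C)^2$ on each sample. It has the form (3) with $m_y=1$ and $\alpha=1$.

Along the limit of Step 2, its initial gap $\Delta$ tends to zero, while $B$, $\beta$ and $1/\lambda$ stay bounded. So eventually $\alpha_*\le1$. Part (iii), as proved in Appendix A, then supplies a $\theta$ of zero loss, and the norm of this $\theta$ tends to zero.

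Replace $c_j$ by $c_j+\theta_j$. Now $\sum_j\tanh\zeta_{ij}=C$ holds exactly for all samples, and $M$ still tends to $\bar M$. Fix $s$ and $s'$ large enough that $MM^\top\succeq\frac12I$. Then $\lambda\ge1/(2n)$.

*Step 4: the network.* Give neuron $(j,r)$ the incoming weights $c_j+\theta_{jr}/\alpha$ on $u_i$, zero weights on any other neurons of layer $H-1$, and the outgoing weights $\alpha e_r$. Subtract $\alpha C$ from each output bias. By Step 3, the outputs on the samples are given by (3). The construction has not used the labels.

Appendix A now gives (i)–(iv) with $\lambda=1/(2n)$ and $B^2=4n$. For the squared loss, $\mu=L_\ell$, so $\mu\lambda/(8L)=1/(64n^2)$. ∎

## D Proof of Corollary 1

Double $B$ and $\beta$, and define $L$ and $\alpha_*$ from the doubled values. Fix $\alpha>\alpha_*$ and $\eta=1/(2L)$, and define $\rho$ and $\rho_*$ as in Appendix A.

Write the parameters not governed by $\theta$ as their initial values plus $\sqrt{\epsilon/\eta}\,\vartheta$. The stated algorithm is then gradient descent with step size $\eta$ in the variables $(\theta,\vartheta)$, started at the origin.

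The network is smooth in its parameters. So as $\epsilon\to0$, its output on sample $i$, as a function of $(\theta,\vartheta)$, converges to $F_i(\theta)$ in $C^2$ on the closed ball of radius $2\rho$. For all sufficiently small $\epsilon$, (6) therefore holds on that ball with the doubled constants. The additional columns do not decrease the smallest singular value of $J(0)$.

The proof of Theorem 1 (iii) uses only these two facts about the model. It uses (6) only inside the ball of radius $2\rho$, because each step before time $T$ has length at most $\eta\sqrt{2L\Delta}\le\rho_*\le\rho$. That proof therefore gives linear convergence to $\mathcal L^*$. It also shows that $J$ has rank $nm_y$ at every iterate, so the neural tangent kernel has full rank. ∎
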